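\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,natbib}
\algnewcommand\INPUT{\item[\textbf{INPUT:}]}
\algnewcommand\OUTPUT{\item[\textbf{OUTPUT:}]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\us}{\underline{s}}
\newcommand{\os}{\overline{s}}
\allowdisplaybreaks

\title{The minimax delay for detecting changes in heterogeneous\\ treatment effects under drifting confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In observational data streams, the rule that assigns treatment is seldom known and seldom stays fixed. We study online detection of a change in the conditional average treatment effect (CATE) when the propensity score, the baseline outcome and the covariate density are unknown and may all differ at every time point. We show that two subjects per time point suffice to detect arbitrarily small changes. We then determine the minimax detection delay for every number of subjects and all H\"older smoothness levels, provided that the CATE is at least as smooth as the baseline. For smooth covariate densities, the bounds match up to constants, apart from a logarithmic gap in one critical case. They reveal a regime, absent from single-sample theory, where the rate is not determined by the sum of the two nuisance smoothness indices. For densities that are only bounded above and below, the bounds match up to a subpolynomial factor. There, with a bounded number of subjects, nuisance smoothness beyond Lipschitz does not improve the exponent. The detector adapts to the jump size and controls the overall Type-I error. The same analysis gives the minimax exponents for estimating a common CATE from many small, separately confounded samples.
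\end{abstract}

\section{Introduction}

Consider a retailer who sends offers to some customers each day and wants to know when the effect of an offer changes. The targeting model is retrained overnight, demand moves with the season, and the mix of customers varies. None of these movements is a change in the treatment effect, yet each can alter the observed contrast between treated and untreated customers. A monitoring procedure has to ignore all three and still react quickly to a real change.

We observe
\begin{equation}\label{eq-data}
\{(Y_{t,i},X_{t,i},Z_{t,i}):\ i=1,\ldots,n,\ t\geq1\}\subset\mathbb{R}\times\X\times\{0,1\},\qquad \X=[0,1]^d,
\end{equation}
where $X_{t,i}$ is a covariate vector, $Z_{t,i}$ is a treatment and $Y_{t,i}=Y_{t,i}(Z_{t,i})$ is the realised potential outcome. \citet{MY} introduced online detection of a jump in the CATE for such data. They allow arbitrary mean functions and show that a jump of size $\kappa$ in a Lipschitz CATE can be found with a delay whose leading term is $(n\kappa^{d+2})^{-1}$, up to a logarithm. Their propensity score is constant in time, and they note that it may vary if it is known. Their alarm threshold contains the uniform error of a propensity score estimator. If the propensity score is both unknown and varying, that error does not decrease with time, and jumps below it are not covered.

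This is an incidental parameter problem \citep{NS} in which each time point brings three new unknown functions. Existing treatments impose finite-dimensional structure, such as a sufficient statistic \citep{AI} or a likelihood \citep{BJW}. Nonparametric minimax theory for the CATE, on the other hand, concerns one large sample. Building on \citet{R08,R09}, \citet{KBRW} found the pointwise rate under conditions on the covariate density, and \citet{LN} study global losses. \citet{AL} showed that a rough covariate density changes the exponent in variance estimation, and \citet{HL} established such an effect for pointwise CATE estimation. These results identify the smallest effect visible at one time point. The detection delay depends on how much information one time point carries about effects that may be far smaller.

We make three contributions. Firstly, we determine the minimax delay when all three nuisance functions drift, for every $n\geq2$, with both smooth and rough covariate densities. For example, take the regularity conditions of \citet{MY} and let the propensity score be Lipschitz, unknown and varying. Up to the usual logarithm, the optimal delay is then
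\[
\frac{1}{n\kappa^{d+2}}\ \vee\ \frac{1}{n^2\kappa^{2d+2}}.
\]
Secondly, we find a regime with no single-sample counterpart, in which the two nuisance smoothness indices enter separately. In part of it, drift costs nothing even when $n=2$. Thirdly, we obtain the minimax exponents for estimating a CATE shared by many small samples. We are not aware of earlier minimax results for either problem under such drift.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm. For $p>0$, $\|f\|_{(p)}$ is the H\"older norm: it bounds the derivatives of $f$ up to order $\lceil p\rceil-1$ and the H\"older constants, with exponent $p-\lceil p\rceil+1$, of the highest ones. We set $\|f\|_{(0)}=\|f\|_\infty$. Constants $c,C>0$ may change between lines. They depend on the constants in the assumptions, but never on $n$, time, the jump size or the error probabilities.

\section{Problem formulation}

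Assumptions \ref{a-model}, \ref{a-causal} and \ref{a-change} describe the drift, the causal structure and the change point. Let $(\F_t)$ be a filtration such that $\F_t$ contains the data up to time $t$. It may also contain unobserved variables. Fix $\alpha,\gamma>0$, $\beta\in[0,\gamma]$, $R\geq1$ and $0<c_{g,1}<1<c_{g,2}$, and put
\[
s=\alpha+\beta,\qquad s_1=(\alpha\wedge1)+(\beta\wedge1),\qquad \us=\alpha\wedge\beta,\qquad \os=\alpha\vee\beta.
\]

\begin{assumption}[Model]\label{a-model}
Let $n\geq2$. Conditionally on $\F_{t-1}$, the following hold.

\textbf{(a.)} (Subjects.) The vectors $(X_{t,i},Z_{t,i},Y_{t,i}(0),Y_{t,i}(1))$, $i=1,\ldots,n$, are independent.

\textbf{(b.)} (Covariates.) $X_{t,i}$ has a density $g_{t,i}$ with values in $[c_{g,1},c_{g,2}]$. In the \emph{rough case} nothing more is assumed. In the \emph{smooth case}, also $\|g_{t,i}\|_{(\os)}\leq R$.

\textbf{(c.)} (Means.) $E\{Y_{t,i}(z)\mid X_{t,i}=x\}=\mu_t(x)+z\tau_t(x)$, where $\|\mu_t\|_{(\beta)}\leq R$, and the CATE $\tau_t$ is nonrandom with $\|\tau_t\|_{(\gamma)}\leq R$.

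\textbf{(d.)} (Moments.) $E\{Y_{t,i}(z)^2\mid X_{t,i}\}\leq1$ for $z\in\{0,1\}$.
\end{assumption}

The choice $\beta=0$ allows an arbitrary bounded baseline. Part \textbf{(d.)} fixes the scale, permits heavy tails and implies $\|\tau_t\|_\infty\leq2$.

\begin{assumption}[Causal inference]\label{a-causal}
Conditionally on $\F_{t-1}$: \textbf{(a.)} $\{Y_{t,i}(0),Y_{t,i}(1)\}\perp Z_{t,i}\mid X_{t,i}$; \textbf{(b.)} $\mathbb{P}(Z_{t,i}=1\mid X_{t,i}=x)=\pi_t(x)$ with $\|\pi_t\|_{(\alpha)}\leq R$; \textbf{(c.)} $c_\pi\leq\pi_t\leq1-c_\pi$ for a constant $c_\pi\in(0,1/2)$.
\end{assumption}

The functions $g_{t,i}$, $\mu_t$ and $\pi_t$ are unknown and may depend on the past in any way. Thus the policy may be retrained on past outcomes, and a subject's covariates may respond to earlier treatments. No stationarity is needed. The stationary mixing model of \citet{MY} allows serially correlated noise, so neither model contains the other.

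\begin{assumption}[Change point scenarios]\label{a-change}
\textbf{(a.) No change point.} All $\tau_t$ are equal. \textbf{(b.) One change point.} For some integer $\Delta\geq1$, $\tau_1=\cdots=\tau_\Delta\neq\tau_{\Delta+1}=\tau_{\Delta+2}=\cdots$. The jump size is $\kappa=\|\tau_\Delta-\tau_{\Delta+1}\|_\infty\wedge1$.
\end{assumption}

A detector is a stopping time $\widehat\Delta$ of the data. It has \emph{level} $\eta\in(0,1/2]$ if $\mathbb{P}(\widehat\Delta<\infty)\leq\eta$ under every law satisfying Assumptions \ref{a-model}, \ref{a-causal} and \ref{a-change}\textbf{(a.)}. Such a detector has infinite average run length. We will show that its best possible delay is governed by
\begin{equation}\label{eq-W}
W(\kappa)=\frac{1}{n\kappa^{2+d/\gamma}}\times
\begin{cases}
1\vee(n\kappa^{d\theta})^{-1}, & \text{smooth case},\\[2pt]
1\vee(n\kappa^{d/s})^{-s/s_1}, & \text{rough case},
\end{cases}
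\qquad
\theta=\frac1s\wedge\frac{1-\us/\gamma}{\os}.
\end{equation}
The first factor is the usual nonparametric rate, and the second is the price of drift. Note that $\theta\geq0$ solves
\begin{equation}\label{eq-theta}
\os\,\theta+\us\,(\theta\vee\gamma^{-1})=1.
\end{equation}
We call the smooth case with $\alpha=\beta>\gamma/2$ \emph{critical}. Let $\Lambda(\kappa)=\log(8/\kappa)$ in the critical case and $\Lambda(\kappa)=1$ otherwise, and set $\overline W=W\Lambda^{2+d/\alpha}$.

\section{Online CATE change point detector under drift}\label{sec-alg}

When $n$ is bounded, no nuisance function can be estimated consistently. We instead compute, within each time point, a noisy but nearly unbiased measure of the local error of a candidate CATE $f$, and average it over time.

Fix a small constant $c_0\in(0,1]$ and an accuracy $\rho\in(0,2]$. Let $h$ be the largest power of $1/2$ not exceeding $c_0(\rho/2)^{1/\gamma}$, and let $\mathcal{A}_\rho$ be the partition of $\X$ into cubes of side $h$. For $A\in\mathcal{A}_\rho$ we define a statistic $U_{t,A}(f)$ from the data at time $t$. We drop the index $t$ from the data and write $\widetilde Y_i=Y_i-f(X_i)Z_i$. Polynomials in this section have total degree at most $\lceil\os\rceil-1$.

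\medskip\noindent\textbf{Smooth case.} Let $\mathcal{S}_r$ be the $L^2$ projection onto piecewise polynomials on the grid of side $1/\lceil1/r\rceil$, and let $\mathcal{S}_0$ be the identity. Put
\[
\delta=c_0(\rho/2)^\theta\Lambda(\rho)^{-1/\alpha},\qquad J=0\vee\lfloor\log_2(\delta/h)\rfloor.
\]
For $0\leq j\leq J$ let $r_j=2^{-j}\delta$ and $\delta_j=2^{-(J-j)s/(2\os)}\delta$, and let $r_{J+1}=0$. The bilinear form
\begin{equation}\label{eq-form}
\mathcal{K}_A(F,G)=h^{-d}\int_A\Big\{(\mathcal{S}_{r_0}F)\,G+\sum_{j=0}^J(\mathcal{S}_{r_{j+1}}F-\mathcal{S}_{r_j}F)\,\mathcal{S}_{\delta_j}G\Big\}
\end{equation}
equals $\iint K_A(x,x')F(x)G(x')\,\mathrm{d}x\,\mathrm{d}x'$ for a bounded kernel $K_A$. Set
\[
U_{t,A}(f)=\frac{1}{n(n-1)}\sum_{i\neq j}K_A(X_i,X_j)V_{ij},\qquad
V_{ij}=\begin{cases}\widetilde Y_i(Z_i-Z_j),&\beta\leq\alpha,\\ Z_i(\widetilde Y_i-\widetilde Y_j),&\beta>\alpha.\end{cases}
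\]

\noindent\textbf{Rough case.} Choose disjoint small boxes around a unisolvent set of interior points of the unit cube. By continuity, we may take them so small that interpolation at one point from each box has uniformly bounded Lagrange polynomials. Let $n_0$ be a large constant.

If $n\geq n_0$, split the subjects into four nearly equal groups $I_1,\ldots,I_4$. Let $\ell$ be the smallest power of $1/2$ with $n\ell^d\geq n_0$. Call a dyadic cube of side $\ell$ \emph{good} if each of its rescaled boxes contains a subject of $I_3$ and an untreated subject of $I_4$. On a good cube, take the first such subjects. Let $\widehat\pi$ interpolate the treatments of those in $I_3$, and let $\widehat\mu$ interpolate the outcomes of those in $I_4$. Elsewhere set $\widehat\pi=\widehat\mu=0$. If $n<n_0$, use only two groups $I_1,I_2$, set $\ell=1$ and $\widehat\pi=\widehat\mu=0$, and call $\X$ good.

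Let $\delta$ be the largest power of $1/2$ not exceeding $c_0\ell\{1\wedge(\rho\ell^{-s})^{1/s_1}\}$. Write $x\sim x'$ if both points lie in the same dyadic cube of side $\delta$, inside a good cube. Set
\[
U_{t,A}(f)=\sum_{i\in I_1,\,j\in I_2}\frac{1\{X_i\in A,\ X_i\sim X_j\}}{|I_1||I_2|h^d\delta^d}
\{Z_i-Z_j-\widehat\pi(X_i)+\widehat\pi(X_j)\}\{\widetilde Y_i-\widetilde Y_j-\widehat\mu(X_i)+\widehat\mu(X_j)\}.
\]

In both cases $\delta$ may be much larger than $h$. Then $U_{t,A}(f)$ also involves the error of $f$ far from $A$, so the cubes cannot be treated separately. Algorithm \ref{alg-est} handles this by damped corrections on fresh data. We write $w(\varepsilon,p)$ for the deterministic number of time points it uses. Algorithm \ref{alg-det} compares its outputs on adjacent windows, as in \citet{MY}, but does so at all accuracies.

\begin{algorithm}[ht]
\caption{Estimating the CATE on a window}\label{alg-est}
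\begin{algorithmic}
\INPUT consecutive time points, $\varepsilon\in\{1/2,1/4,\ldots\}$, $p\in(0,1/2]$
\State $f\leftarrow0$; \quad $L\leftarrow$ the smallest odd integer exceeding $C_L\log\{1/(\varepsilon p)\}$
\For{$\rho=2,1,1/2,\ldots,2\varepsilon$}
\For{$N$ rounds}
\State take the next $L$ blocks of $\lceil C_B\overline W(\rho)\rceil$ time points each
\State $\widehat m_A\leftarrow$ the median of the $L$ block averages of $U_{t,A}(f)$, for $A\in\mathcal{A}_\rho$
\State $f\leftarrow f+(2\overline b)^{-1}\sum_A\widehat m_A1_A$
\EndFor
\State $f\leftarrow$ the first $f_k$ with $\|f_k-f\|_\infty\leq\rho/4$, or $0$ if there is none
\EndFor
\OUTPUT $f$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Online detector}\label{alg-det}
\begin{algorithmic}
\INPUT the data \eqref{eq-data}, $\eta$
\For{$t=2,3,\ldots$}
\For{$\varepsilon\in\{1/2,1/4,\ldots\}$ such that $w=w(\varepsilon,p)\leq t/2$, where $p=\eta\varepsilon/(2t^2)$}
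\State $\widehat\tau^-,\widehat\tau^+\leftarrow$ Algorithm \ref{alg-est} on $(t-2w,t-w]$ and on $(t-w,t]$
\State \textbf{stop} if $\|\widehat\tau^--\widehat\tau^+\|_\infty>2\varepsilon$
\EndFor
\EndFor
\OUTPUT $\widehat\Delta=t$
\end{algorithmic}
\end{algorithm}

Here $(f_k)$ is a fixed sequence that is uniformly dense in $\{f:\|f\|_{(\gamma)}\leq R\}$, and $\overline b$ comes from Lemma \ref{lem-stat}. The constants $N$, $c_0$, $C_B$ and $C_L$ are chosen in this order in the proofs.

\begin{remark}
Several ingredients are borrowed. For $J=0$, the form \eqref{eq-form} is a second-order correction in the sense of \citet{R08}. For $J>0$ it is a sparse tensor rule \citep{Smolyak}; tensor structure gives a related gain in covariance estimation \citep{CY}. Close pairs were used by \citet{Shen} and \citet{GH}, and polynomially corrected differences by \citet{AL} and \citet{HL}. Medians of means go back to \citet{NY}, and fitting local averages within a smoothness class to the work surveyed by \citet{Nem}.
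\end{remark}

\section{Minimax detection delay under Type-I error control}

\begin{assumption}[Signal-to-noise ratio condition]\label{a-snr}
For a sufficiently large constant $C_w$,
\[
w_*:=C_w\{\overline W(\kappa)+\log(2/\kappa)\}\log\{\Delta/(\eta\kappa)\}\leq\Delta.
\]
\end{assumption}

This asks only that the pre-change segment be as long as the delay.

\begin{theorem}\label{thm-upper}
Under Assumptions \ref{a-model} and \ref{a-causal}, the output of Algorithm \ref{alg-det} satisfies the following.

\smallskip\noindent\textbf{Case 1. (No change point.)} Under Assumption \ref{a-change}\textbf{(a.)}, $\mathbb{P}(\widehat\Delta<\infty)\leq\eta$.

\smallskip\noindent\textbf{Case 2. (One change point.)} Under Assumptions \ref{a-change}\textbf{(b.)} and \ref{a-snr},
\[
\mathbb{P}(\Delta<\widehat\Delta\leq\Delta+w_*)\geq1-\eta.
\]
\end{theorem}

For the converse, fix any $\zeta>0$. Let $\underline W(\kappa)=W(\kappa)$ in the smooth case and $\underline W(\kappa)=\kappa^\zeta W(\kappa)$ in the rough case. In the rough case, the constants in the lower bounds may depend on $\zeta$.

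\begin{theorem}\label{thm-lower}
There are $c,\kappa_0>0$ with the following property. Let $n\geq2$, $\kappa\leq\kappa_0$, and let $T\geq256$ and $w\geq1$ be integers with
\[
w\leq\{c\,\underline W(\kappa)\log(T/\eta)\}\wedge T^{1/2}.
\]
For every detector of level $\eta$, there is a law satisfying Assumptions \ref{a-model}, \ref{a-causal} and \ref{a-change}\textbf{(b.)}, with jump size $\kappa$ and $\Delta\in[T,2T]$, such that
\[
\mathbb{P}(\Delta<\widehat\Delta\leq\Delta+w)\leq1/2.
\]
In the smooth case this holds even if the covariates are known to be uniform.
\end{theorem}

Suppose that $W(\kappa)\geq\log(1/\kappa)$, so that the jump is not visible at a single time point, and that $\Delta\geq w_*^2\vee\kappa^{-1}$. The two theorems then show that the minimax delay is
\[
W(\kappa)\log(\Delta/\eta).
\]
This is exact up to constants in the noncritical smooth case, up to a power of $\log(1/\kappa)$ in the critical case, and up to $\kappa^{o(1)}$ in the rough case. We draw three conclusions.

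\emph{The sum $\alpha+\beta$ does not determine the rate.} In the smooth case with $\gamma\geq s$, solving $W(\kappa)=1$ gives
\[
\kappa=n^{-1/(2+d/\gamma)}\vee n^{-1/\{1+d/(2\gamma)+d/(2s)\}},
\]
the rate of \citet{KBRW}. When $\gamma<s$, the second branch of $\theta$ applies. A single sample never sees it, since then $\theta<1/\gamma$ and $W(\kappa)\leq1$ forces $n\kappa^{d\theta}\geq1$. The branch arises because the least favourable jump is narrower than the correlation length of the confounding that hides it. One nuisance function must then be as narrow as the jump, and the rougher one does this more cheaply. The last three rows of Table \ref{tab} all have $\alpha+\beta=2$.

\emph{Drift can be free.} The second factor in \eqref{eq-W} disappears when $n\geq\kappa^{-d\theta}$ in the smooth case, and when $n\geq\kappa^{-d/s}$ in the rough case. If $\alpha>\beta=\gamma$ and the densities are smooth, then $\theta=0$. Two subjects per time point then achieve the rate of a randomised experiment.

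\emph{Rough populations cap the value of smoothness.} For bounded $n$, the rough-case exponent of $1/\kappa$ is $2+d/\gamma+d/s_1$. It exceeds the usual exponent by at least $d/2$, however smooth the policy and the baseline are.

\begin{table}[ht]
\centering
\caption{The exponent $a$ in $W(\kappa)\asymp\kappa^{-a}$, for a Lipschitz CATE and bounded $n\geq2$. With a known propensity score, $a=d+2$.}\label{tab}
\medskip
\begin{tabular}{cc|cc}
\hline
Propensity $\alpha$ & Baseline $\beta$ & Smooth densities & Rough densities\\
\hline
$1$ & $0$ & $2d+2$ & $2d+2$\\
$2$ & $0$ & $3d/2+2$ & $2d+2$\\
$3/2$ & $1/2$ & $4d/3+2$ & $5d/3+2$\\
$1$ & $1$ & $d+2$ & $3d/2+2$\\
\hline
\end{tabular}
\end{table}

The function $W$ also governs offline estimation, where $t$ may label hospitals or markets. Let $x_0$ be the centre of $\X$.

\begin{theorem}\label{thm-est}
Let Assumptions \ref{a-model} and \ref{a-causal} hold, with a common CATE $\tau$ at the time points used.

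\textbf{(a.)} Algorithm \ref{alg-est} uses $w(\varepsilon,p)\leq C\{\overline W(\varepsilon)+\log(1/\varepsilon)\}\log\{1/(\varepsilon p)\}$ time points. Its output satisfies $\|f-\tau\|_\infty\leq\varepsilon$ with probability at least $1-p$.

\textbf{(b.)} If $\kappa\leq\kappa_0$ and $T\leq c\,\underline W(\kappa)$, then every estimator based on $T$ time points has $\mathbb{P}\{|\widehat\tau(x_0)-\tau(x_0)|\geq\kappa/2\}\geq1/4$ under some law in the model.
\end{theorem}

For bounded $n$, the minimax uniform error in probability is therefore $T^{-1/(2+d/\gamma+d\theta)+o(1)}$ in the smooth case and $T^{-1/(2+d/\gamma+d/s_1)+o(1)}$ in the rough case.

The lower bounds use mixtures over nuisance functions, as in \citet{R09}, \citet{KBRW} and \citet{HL}. In the rough case we follow the fixed-order moment matching strategy of \citet{AL}. We give a self-contained construction that works for all $n\geq2$, all $d$ and arbitrarily small $\kappa$. The passage from divergence to delay follows \citet{Lai}.

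\section{Conclusion}

We have determined how quickly a change in a heterogeneous treatment effect can be detected when the confounding differs at every time point. Every change remains detectable with two subjects per time point, and \eqref{eq-W} gives the cost.

Some questions remain. We have not closed the logarithmic gap in the critical case or the subpolynomial gap in the rough case. Densities of intermediate smoothness are only bracketed by our two cases. The detector needs the smoothness indices and model constants, and we have not studied its numerical performance.

\appendix

\section{Proofs}

\subsection{Additional notation}

Let $\nu=\alpha\wedge\gamma\wedge1$. For $A\in\mathcal{A}_\rho$ and a function $D$, let $D_A$ be the value of $D$ at the centre of $A$. Let $\mathrm{osc}(D)$ be the largest oscillation of $D$ on a cube of $\mathcal{A}_\rho$. In the rough case with $\delta>h$, let $[A]$ be the set of cubes of $\mathcal{A}_\rho$ in the same dyadic cube of side $\delta$ as $A$. Otherwise let $[A]=\{A\}$.

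Fix a smooth, radially nonincreasing $\phi:\mathbb{R}^d\to[0,1]$ that equals $1$ for $\|x\|\leq1$ and $0$ for $\|x\|\geq2$.

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Apply Theorem \ref{thm-est}\textbf{(a.)} to every window of Algorithm \ref{alg-det} on which the CATE is constant. The failure probabilities sum to at most $\sum_{t\geq2}\sum_\varepsilon\eta\varepsilon/t^2\leq\eta$. Outside these failures, no alarm occurs while the CATE is unchanged. This proves Case 1, and gives $\widehat\Delta>\Delta$ in Case 2.

In Case 2, choose a power $\varepsilon$ of $1/2$ in $[\kappa/10,\kappa/5]$, and let $w_t$ be its window length at time $t$. This is nondecreasing in $t$, and $w_{2\Delta}\leq w_*\leq\Delta$. The integer $t-w_t$ increases by at most one at each step. It is below $\Delta$ at $t=\Delta$ and at least $\Delta$ at $t=\Delta+w_{2\Delta}$. So $t-w_t=\Delta$ for some $t\leq\Delta+w_*$, and then $w_t\leq t/2$. At that time, $\|\widehat\tau^--\widehat\tau^+\|_\infty\geq\kappa-2\varepsilon>2\varepsilon$.
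\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-est}\textbf{(a.)}]
Since $\rho^2\overline W(\rho)$ is nonincreasing, summing over stages gives the bound on $w(\varepsilon,p)$. We show that a stage starting with $\|f\|_{(\gamma)}\leq R$ and $\|\tau-f\|_\infty\leq\rho$ ends with error at most $\rho/2$. The first stage meets these conditions. Write $D=\tau-f$.

\medskip\noindent\textbf{Step 1: Oscillation.} At the start of the stage, $\mathrm{osc}(D)\leq Cc_0^\nu\rho$. For $\gamma\leq1$ this is immediate. For $\gamma>1$, place $x$ in a subcube of $\X$ of side $(\rho/2)^{1/\gamma}$. The Taylor polynomial of $D$ at $x$ is bounded by $C\rho$ there. Equivalence of norms on polynomials gives $\|\nabla D(x)\|\leq C\rho^{1-1/\gamma}$, and the claim follows. The corrections are constant on each cube, so $\mathrm{osc}(D)$ is unchanged during the $N$ rounds.

\medskip\noindent\textbf{Step 2: One round.} Suppose that $\|D\|_\infty\leq2\rho$ at the start of a round. Call a block bad for $A$ if its average of $U_{t,A}(f)-E\{U_{t,A}(f)\mid\F_{t-1}\}$ exceeds $c_0\rho$ in absolute value. These terms are martingale differences. By Lemma \ref{lem-stat} and Chebyshev's inequality, a block is bad with probability at most $1/16$ given its past, if $C_B$ is large. So at least half the blocks are bad with probability at most $2^L16^{-L/2}=2^{-L}$. Over all stages there are at most $C\varepsilon^{-d/\gamma}$ pairs of a round and a cube. For large $C_L$, the total failure probability is at most $p$.

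Outside these failures, each median is a convex combination of two block averages that are not bad. Lemma \ref{lem-stat} then gives weights $b_{AA'}\in[\underline b,\overline b]$ with
\[
\Big|\widehat m_A-\frac{1}{|[A]|}\sum_{A'\in[A]}b_{AA'}(D_A+D_{A'})\Big|\leq Cc_0^\nu\rho.
\]

\noindent\textbf{Step 3: Contraction.} Fix a group $[A]$ of size $k$, and let $q=\underline b/(2\overline b)\leq1/2$. Up to an error $Cc_0^\nu\rho$ in each entry, a round multiplies the vector $(D_{A'})_{A'\in[A]}$ by $\mathsf{S}-\mathsf{B}$. Here $\mathsf{B}$ has entries $b_{A'A''}/(2\overline bk)\geq q/k$, and $\mathsf{S}$ is the diagonal matrix that makes $\mathsf{S}+\mathsf{B}$ stochastic. Its diagonal entries are at least $1/2$. In particular, $\mathsf{S}-\mathsf{B}$ does not increase the maximum norm. For two successive rounds,
\[
(\mathsf{S}'-\mathsf{B}')(\mathsf{S}-\mathsf{B})=(\mathsf{S}'\mathsf{S}+\mathsf{B}'\mathsf{B})-(\mathsf{S}'\mathsf{B}+\mathsf{B}'\mathsf{S}).
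\]
The two brackets on the right add up to a stochastic matrix, and each has all entries at least $q^2/k$. Their difference therefore has absolute row sums at most $1-2q^2$.

Choose an even $N$ with $(1-2q^2)^{N/2}\leq1/10$, and then $c_0$ with $C(N+1)c_0^\nu\leq1/10$. By induction, $\|D\|_\infty\leq2\rho$ in every round, and $\|D\|_\infty\leq\rho/5$ after the last one. A suitable $f_k$ then exists, and $\|f_k-\tau\|_\infty\leq\rho/4+\rho/5\leq\rho/2$.
\end{proof}

\subsection{Proofs of the lower bounds}

A \emph{mixture with effect $\tau$} is a law for one time point obtained as follows. Draw $(g,\pi,\mu)$ from a prior on the model, and then draw $n$ independent subjects with these nuisance functions and CATE $\tau$. Independent time points with such laws satisfy Assumptions \ref{a-model} and \ref{a-causal}, once the draw for time $t$ is included in $\F_{t-1}$.

\begin{proof}[Proof of Theorems \ref{thm-lower} and \ref{thm-est}\textbf{(b.)}]
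Take $\mathsf{P}_0,\mathsf{P}_1$ from Proposition \ref{prop-mix}, and first let all time points be independent with law $\mathsf{P}_0$. The intervals $(T+jw,T+(j+1)w]$, $0\leq j\leq\lfloor T/w\rfloor$, are disjoint. One of them, say $(\Delta,\Delta+w]$, contains $\widehat\Delta$ with probability at most $\eta w/T\leq\eta T^{-1/2}$.

Now switch to $\mathsf{P}_1$ after time $\Delta$. If the same event had probability above $1/2$, data processing would give
\[
w\,\KL(\mathsf{P}_1\|\mathsf{P}_0)\geq\tfrac12\log(T^{1/2}/\eta)-\log2\geq\tfrac18\log(T/\eta).
\]
For small $c$ this contradicts Proposition \ref{prop-mix}, which proves Theorem \ref{thm-lower}.

For Theorem \ref{thm-est}\textbf{(b.)}, a small $c$ gives $T\,\KL(\mathsf{P}_1\|\mathsf{P}_0)\leq1/2$. By Pinsker's inequality, the two $T$-fold products are within total variation $1/2$. The two-point argument completes the proof.
\end{proof}

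\begin{proposition}\label{prop-mix}
For $n\geq2$ and $\kappa\leq\kappa_0$, there are mixtures $\mathsf{P}_0$ and $\mathsf{P}_1$ with effects $0$ and $\tau$ such that $\tau(x_0)=\|\tau\|_\infty=\kappa$ and $\KL(\mathsf{P}_1\|\mathsf{P}_0)\leq C/\underline W(\kappa)$. In the smooth case, both have uniform covariates.
\end{proposition}

\begin{proof}
Let $h=C_1\kappa^{1/\gamma}$ and $\tau=\kappa\phi\{(\cdot-x_0)/h\}$. Then $\|\tau\|_{(\gamma)}$ and $\|\tau\|_{(\beta)}$ are as small as we wish for large $C_1$ and small $\kappa_0$. Potential outcomes take values $\pm1$ and are independent of each other and of $Z$, given $X$ and the nuisance functions. Let $\lambda>0$ be a small constant.

\medskip\noindent\textbf{Step 1: No confounding.} Taking $g=1$, $\pi=1/2$ and $\mu=0$ under both laws gives
\begin{equation}\label{eq-trivial}
\KL(\mathsf{P}_1\|\mathsf{P}_0)\leq Cnh^d\kappa^2.
\end{equation}

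\noindent\textbf{Step 2: Smooth case.} Let $\delta=C_1\kappa^\theta$. By \eqref{eq-trivial}, we may assume that $n\delta^d$ is below a small constant. Take a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb{Z}^d}\varphi^2(\cdot-k)=1$. With independent random signs $\sigma_k$, let $\xi=\sum_k\sigma_k\varphi(\cdot/\delta-k)$. Let $\xi'=\xi$ under $\mathsf{P}_1$, and let $\xi'$ be an independent copy of $\xi$ under $\mathsf{P}_0$. Consider the two functions
\[
\lambda\delta^{\os}\xi\qquad\text{and}\qquad-\tau\xi'/(2\lambda\delta^{\os}).
\]
Call them $u$ and $v$ if $\alpha\geq\beta$, and $v$ and $u$ otherwise. The first has $\os$-H\"older norm at most $C\lambda$. By \eqref{eq-theta}, the second has $\us$-H\"older norm at most $C\kappa\lambda^{-1}\delta^{-\os}(h\wedge\delta)^{-\us}=C/(\lambda C_1^s)$. Set $g=1$, $\pi=(1+u)/2$ and $\mu=v-\tau'/2$, where $\tau'\in\{0,\tau\}$ is the effect. These lie in the model if $\lambda$ is small and then $C_1$ is large.

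Write $\widetilde z=2z-1$. Given $X=x$ and the signs, $(z,y)$ has probability
\[
\tfrac14\{1+\widetilde zu(x)\}[1+y\{v(x)+\widetilde z\tau'(x)/2\}].
\]
Condition on all covariates, and join two subjects if their covariates are within $2\delta$ in maximum norm. Different components involve different signs, so the divergence is a sum over components. A component that misses the support of $\tau$ has the same law under both mixtures. So does a single subject, since $Eu=Ev=0$ and $E(uv)=-\tau'/2$.

Consider a component of size $m\geq2$. Deleting the terms $\widetilde z\tau/2$ changes each probability under $\mathsf{P}_1$ by at most $C^m\kappa$. The remaining difference from $\mathsf{P}_0$ is $4^{-m}$ times the covariance of $\prod_i\{1+\widetilde z_iu(x_i)\}$ and $\prod_i\{1+y_iv(x_i)\}$. In absolute value it is at most $C^m\kappa$, because the product of the bounds on $|u|$ and $|v|$ is at most $C\kappa$. All probabilities are at least $c^m$, so the component contributes at most $C^m\kappa^2$.

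By counting spanning trees, the expected number of components of size $m$ that meet the support of $\tau$ is at most
\[
Cnh^d\binom{n-1}{m-1}m^{m-2}(C\delta^d)^{m-1}\leq Cnh^d(Cn\delta^d)^{m-1}.
\]
Summing over $m\geq2$ gives $\KL(\mathsf{P}_1\|\mathsf{P}_0)\leq C\kappa^2n^2h^d\delta^d\leq C/W(\kappa)$.

\medskip\noindent\textbf{Step 3: Rough case, the priors.} Let $\iota=\zeta s_1/\{2(d+s)\}$, $\ell=(\kappa^\iota/n)^{1/d}$ and $r=(\kappa^{1-\iota}\ell^{-s})^{1/s_1}$. Then
\begin{equation}\label{eq-r}
r^d=\kappa^{-\zeta/2}(n\kappa^{d/s})^{s/s_1}.
\end{equation}
If $r\geq1/2$, then \eqref{eq-trivial} suffices. So assume $r<1/2$, which implies $n\leq\kappa^{-d/s}$. Fix a large integer $M$.

Cover the support of $\tau$ by disjoint grid cubes $Q^\circ$ of side $\ell/2$. Let the \emph{cell} $Q$ be the concentric cube of side $\ell$, and let $\tau_Q=\tau1_{Q^\circ}$. The cells fall into $2^d$ classes, each made of disjoint cells. We have $\kappa\ell^{-s}r^{-s_1}\log^M(1/r)\leq C\kappa^\iota\log^M(1/\kappa)\to0$. So for small $\kappa$, Lemma \ref{lem-prior} applies to each cell after rescaling. It gives priors $\Pi_Q^0,\Pi_Q^1$ on triples $\omega_Q=(\psi_Q,u_Q,v_Q)$ that vanish outside $Q$. In the original scale, $\|\psi_Q\|_\infty$, $\|u_Q\|_{(\alpha)}$ and $\|v_Q\|_{(\beta)}$ are at most $C\lambda$.

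For $\omega=(\omega_Q)_Q$ and an effect $\tau'$, give one subject the density
\[
c_\omega^{-1}\prod_Q\{1+\psi_Q(x)\}\{1+zu_Q(x)\}\times\frac12\Big[1+y\Big\{\sum_Qv_Q(x)+z\tau'(x)\Big\}\Big].
\]
The normaliser $c_\omega$ depends only on the pairs $(\psi_Q,u_Q)$. The treatment odds are $\prod_Q(1+u_Q)$ and the baseline is $\sum_Qv_Q$. At most $2^d$ cells contain any point, so the nuisance functions lie in the rough model for small $\lambda$.

For $0\leq k\leq2^d$, define a law $\mathsf{H}_k$ for $n$ subjects. Let $\Pi_Q=\Pi_Q^1$ in the first $k$ classes and $\Pi_Q=\Pi_Q^0$ in the others. Draw $\omega$ from the prior proportional to $c_\omega^n\prod_Q\Pi_Q(\mathrm{d}\omega_Q)$, and let $\tau'$ be the sum of $\tau_Q$ over the first $k$ classes. Set $\mathsf{P}_0=\mathsf{H}_0$ and $\mathsf{P}_1=\mathsf{H}_{2^d}$. The intermediate laws need not lie in the model.

By Lemma \ref{lem-prior}(i), the covariates and treatments have the same law under every $\mathsf{H}_k$. The factor $c_\omega^n$ cancels the normalisers. Hence, given the covariates and treatments, the $\omega_Q$ are independent, with laws proportional to $\prod_i\{1+\psi_Q(X_i)\}\{1+Z_iu_Q(X_i)\}\Pi_Q(\mathrm{d}\omega_Q)$.

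\medskip\noindent\textbf{Step 4: Rough case, the divergence.} Condition on the covariates and treatments. Suppose first that no cell holds more than $M$ subjects. If $Q$ holds at least two subjects, let $\mathcal{N}_Q$ count those $i$ for which
\[
\tau_Q(X_i)\neq0\qquad\text{and}\qquad\prod_{j\neq i:\,X_j\in Q}(\|X_j-X_i\|/\ell)<C_*r.
\]
Otherwise let $\mathcal{N}_Q=0$. Put $\mathcal{N}=\sum_Q\mathcal{N}_Q$.

To compare $\mathsf{H}_k$ with $\mathsf{H}_{k-1}$, condition also on the $\omega_Q$ outside class $k$, which have the same law under both. Outcomes outside the cells of class $k$ then have the same law under both, and the cells of class $k$ are independent of them and of each other. In such a cell with $m$ subjects, the two probabilities of an outcome vector are
\[
\int\Phi_m\{\omega;(\tau_Q(X_i))_i\}\,\mathrm{d}\Pi_Q^1\qquad\text{and}\qquad\int\Phi_m(\omega;0)\,\mathrm{d}\Pi_Q^0,
\]
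each divided by the same normaliser, which is at least $c$. Here $\Phi_m$ is defined in \eqref{eq-Phi}, and $a_i\in[1/2,3/2]$ contains the contributions of the other classes. By Lemma \ref{lem-prior}, the two probabilities differ by at most $C\kappa\mathcal{N}_Q$. Both are at least $4^{-M}$, and $\mathcal{N}_Q\leq M$. Tensorisation and joint convexity of $\chi^2$ therefore give
\[
\log\{1+\chi^2(\mathsf{H}_k\|\mathsf{H}_{k-1})\}\leq C\kappa^2\mathcal{N}.
\]
The Donsker--Varadhan inequality, applied to $\log(\mathrm{d}\mathsf{H}_k/\mathrm{d}\mathsf{H}_{k-1})$, gives
\[
\KL(\mathsf{P}_1\|\mathsf{H}_{k-1})\leq2\,\KL(\mathsf{P}_1\|\mathsf{H}_k)+\log\{1+\chi^2(\mathsf{H}_k\|\mathsf{H}_{k-1})\}.
\]
Iterating over the $2^d$ classes bounds the conditional divergence by $C\kappa^2\mathcal{N}$. If some cell holds more than $M$ subjects, we set $\mathcal{N}=0$ and use the bound $n\log4$, since every outcome vector has conditional probability at least $4^{-n}$.

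It remains to average. Given $\omega$, the covariates are independent with bounded density. For $2\leq m\leq M$, a dyadic decomposition shows that $\{y\in([-1,1]^d)^{m-1}:\prod_j\|y_j\|<C_*r\}$ has volume at most $Cr^d\log^M(1/r)$. Since $n\ell^d\leq1$, a union bound over subject $i$ and the other subjects in its cell gives $E\mathcal{N}\leq Cnh^dr^d\log^M(1/r)$. Some cell holds more than $M$ subjects with probability at most $C\ell^{-d}(n\ell^d)^{M+1}=Cn\kappa^{\iota M}$. Thus
\[
\KL(\mathsf{P}_1\|\mathsf{P}_0)\leq C\kappa^2nh^dr^d\log^M(1/\kappa)+Cn^2\kappa^{\iota M}.
\]
By \eqref{eq-r}, the first term is at most $C\kappa^{-\zeta}/W(\kappa)$. So is the second once $\iota M\geq2d/s+2+d/\gamma+d/s_1$.
\end{proof}

\section{Technical details}

\begin{lemma}\label{lem-stat}
There are constants $0<\underline b\leq\overline b$ and $C$, not depending on $c_0$, with the following property. Let $f$ be $\F_{t-1}$-measurable, and let $D=\tau_t-f$ satisfy $\|D\|_\infty\leq2\rho$. For each $A\in\mathcal{A}_\rho$ there are $b_{AA'}\in[\underline b,\overline b]$ such that
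\[
\Big|E\{U_{t,A}(f)\mid\F_{t-1}\}-\frac{1}{|[A]|}\sum_{A'\in[A]}b_{AA'}(D_A+D_{A'})\Big|\leq C\{c_0^\nu\rho+\mathrm{osc}(D)\}.
\]
Moreover, $\Var\{U_{t,A}(f)\mid\F_{t-1}\}\leq C'\rho^2\overline W(\rho)$, where $C'$ may depend on $c_0$.
\end{lemma}

\begin{proof}
We condition on $\F_{t-1}$ and drop $t$. For a kernel $K$, let $\|K\|_*$ be the sum of the $L^2$ norms of the two marginals of $|K|$. Consider an average of terms $K(X_i,X_j)V_{ij}$ over at least $cn^2$ ordered pairs, where $V_{ij}$ depends on subjects $i,j$ and $E(V_{ij}^2\mid X_i,X_j)\leq C$. By the Hoeffding decomposition, its variance is at most
\begin{equation}\label{eq-var}
C\big(\|K\|_*^2/n+\|K\|_{L^2}^2/n^2\big).
\end{equation}

\noindent\textbf{Step 1: Smooth case, the mean.} For $r>0$, the kernel of $\mathcal{S}_r$ is bounded by $Cr^{-d}1\{\|x-x'\|_\infty\leq r\}$. Also $\|F-\mathcal{S}_rF\|_\infty\leq Cr^p\|F\|_{(p)}$ for $0\leq p\leq\os$. Telescoping in \eqref{eq-form} gives
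\[
h^{-d}\int_AFG-\mathcal{K}_A(F,G)=h^{-d}\sum_{j=0}^J\int_A(\mathcal{S}_{r_{j+1}}F-\mathcal{S}_{r_j}F)(G-\mathcal{S}_{\delta_j}G).
\]
Its absolute value is at most $C\|F\|_{(p)}\|G\|_{(q)}\Sigma(p,q)$, where $\Sigma(p,q)=\sum_jr_j^p\delta_j^q$. Geometric summation gives $\Sigma(\alpha,0)+\Sigma(0,\os)\leq Cc_0^\nu$. Furthermore,
\[
\Sigma(\us,\os)=r_J^{\us}\delta^{\os}\sum_{j=0}^J2^{-(J-j)(\os-\us)/2}\leq C\Lambda(\rho)(h\wedge\delta)^{\us}\delta^{\os}\leq Cc_0^s\rho.
\]
Here we used $r_J\leq2(h\wedge\delta)$, then \eqref{eq-theta}, and the fact that $J+1\leq C\Lambda(\rho)$ when $\alpha=\beta$.

We have $E(Z\widetilde Y\mid X)=\pi(\mu+D)$ and $E(\widetilde Y\mid X)=\mu+\pi D$. The term indexed by $(i,j)$ thus has mean
\[
\mathcal{K}_A\{\pi(\mu+D)g_i,\,g_j\}-
\begin{cases}
\mathcal{K}_A\{(\mu+\pi D)g_i,\,\pi g_j\},&\beta\leq\alpha,\\
\mathcal{K}_A\{\pi g_i,\,(\mu+\pi D)g_j\},&\beta>\alpha.
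\end{cases}
\]
Use $(p,q)=(\us,\os)$ for the parts containing $\mu$. Use $(0,\os)$ when $D$ is in the first argument and $(\alpha,0)$ when it is in the second. The mean is then within $Cc_0^\nu\rho$ of $h^{-d}\int_Ag_ig_j\pi(1-\pi)D$. This has the stated form with $[A]=\{A\}$.

\medskip\noindent\textbf{Step 2: Smooth case, the variance.} If $\delta<h$, then $|K_A|\leq C(h\delta)^{-d}$. The kernel vanishes unless $x$ is within $Ch$ of $A$ and $\|x-x'\|\leq C\delta$.

If $\delta\geq h$, all $r_j$ and $\delta_j$ with $j\leq J$ are at least $h$. The kernel of the $j$th summand in \eqref{eq-form} is at most $C(r_j\delta_j)^{-d}$ in absolute value. It vanishes unless $x$ is within $Cr_j$ of $A$ and $x'$ is within $C\delta_j$ of $A$. The first term obeys the same bounds with $(\delta,h)$ in place of $(r_j,\delta_j)$. Note that $r_j\delta_j\geq h\delta\,2^{(J-j)(\os-\us)/(2\os)}$.

In either situation, summing the norms gives $\|K_A\|_*\leq Ch^{-d/2}$ and $\|K_A\|_{L^2}\leq C\Lambda(\rho)(h\delta)^{-d/2}$. Now \eqref{eq-var} gives the claim.

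\medskip\noindent\textbf{Step 3: Rough case, the mean.} For large $n_0$, a union bound over the boxes shows that each cube of side $\ell$ is good with probability at least $1/2$. Condition on the covariates in $I_3$, and on the covariates and treatments in $I_4$. On a good cube, $\widehat\pi$ and $\widehat\mu$ are then independent, and their means are the interpolants of $\pi$ and $\mu$. Let $e_\pi$ and $e_\mu$ be the interpolation errors.

Interpolation reproduces Taylor polynomials. At smoothness $p$, the Taylor remainder is at most $C\ell^p$, so its interpolant has gradient at most $C\ell^{p-1}$. Hence, for $x\sim x'$,
\[
|e_\pi(x)-e_\pi(x')|\leq C\ell^\alpha(\delta/\ell)^{\alpha\wedge1},\qquad|e_\mu(x)-e_\mu(x')|\leq C\ell^\beta(\delta/\ell)^{\beta\wedge1}.
\]
These bounds also hold for $n<n_0$, with $e_\pi=\pi$ and $e_\mu=\mu$. Given further $X_i=x$ and $X_j=x'$, the product of the two braces in $U_{t,A}(f)$ has mean
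\begin{align*}
&\{\pi(1-\pi)D\}(x)+\{\pi(1-\pi)D\}(x')\\
&\qquad+\{e_\pi(x)-e_\pi(x')\}\{(e_\mu+\pi D)(x)-(e_\mu+\pi D)(x')\}.
\end{align*}
This differs from $\pi(x)\{1-\pi(x)\}\{D(x)+D(x')\}$ by at most $C\ell^s(\delta/\ell)^{s_1}+C\delta^{\alpha\wedge1}\rho\leq Cc_0^\nu\rho$.

Up to this error, the mean of $U_{t,A}(f)$ is the average of $b(x,x')\{D(x)+D(x')\}$, with $x$ uniform on $A$ and $x'$ uniform on the cube of side $\delta$ containing $x$. The weight $b(x,x')$ is the average over pairs of $g_i(x)g_j(x')\pi(x)\{1-\pi(x)\}$, times the probability that the cube of side $\ell$ containing $x$ is good. It lies between two positive constants. Replacing $D$ by its values at the centres of the cubes gives the stated form.

\medskip\noindent\textbf{Step 4: Rough case, the variance.} Apply \eqref{eq-var} given the data in $I_3\cup I_4$. On each cube $Q$ of side $\ell$, absorb into the kernel the factor $1+\sup_Q|\widehat\mu|$, whose second moment is bounded. The expected conditional variance is at most $C\{(nh^d)^{-1}+(n^2h^d\delta^d)^{-1}\}$.

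The conditional mean is $\sum_Qm_Q$, where $m_Q$ depends only on the subjects of $I_3\cup I_4$ in $Q$. Given their covariates and treatments, $Em_Q^2\leq C\,\mathrm{vol}(Q\cap A)^2h^{-2d}$. Resampling one subject affects only its old and new cubes. By the Efron--Stein inequality,
\[
\Var\Big(\sum_Qm_Q\Big)\leq Cn\ell^d\sum_Q\mathrm{vol}(Q\cap A)^2h^{-2d}\leq C(nh^d)^{-1}.
\]
Finally, $n\delta^d\asymp1\wedge(n\rho^{d/s})^{s/s_1}$, with constants depending on $c_0$.
\end{proof}

For the last lemma, let $Q=[-1/2,1/2)^d$ and $Q^\circ=[-1/4,1/4)^d$. For triples $\omega=(\psi,u,v)$ of measurable functions on $\mathbb{R}^d$ that vanish outside $Q$, put
\[
|\omega|=\|\psi\|_\infty\vee\ell^{-\alpha}\|u\|_{(\alpha)}\vee\ell^{-\beta}\|v\|_{(\beta)},\qquad\Omega=\{\omega:|\omega|\leq\lambda\}.
\]
For arguments $(x_i,z_i,y_i,a_i)\in Q\times\{0,1\}\times\{\pm1\}\times\mathbb{R}$, $i\leq m$, and $t\in\mathbb{R}^m$, define
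\begin{equation}\label{eq-Phi}
\Phi_m(\omega;t)=\prod_{i=1}^m\{1+\psi(x_i)\}\{1+z_iu(x_i)\}\{a_i+y_iv(x_i)+y_iz_it_i\}.
\end{equation}
The lemma says that a change of prior can imitate a treatment effect exactly, unless the subjects are unusually close together.

\begin{lemma}\label{lem-prior}
Fix an integer $M\geq2$ and $\lambda\in(0,1)$. There are $c_*,C_*>0$ with the following property. Let $\ell\in(0,1]$ and $r\in(0,1/2)$. Let $\tau_Q$ be measurable, vanish outside $Q^\circ$ and satisfy $|\tau_Q|\leq\kappa$, where
\[
\kappa\ell^{-s}r^{-s_1}\log^M(1/r)\leq c_*.
\]
Then there are countably supported probability measures $\Pi^0,\Pi^1$ on $\Omega$ and, for each $m\leq M$, functions $\chi_1,\ldots,\chi_m:Q^m\to[0,1]$, such that:

(i) $(\psi,u)$ has the same law under $\Pi^0$ and $\Pi^1$;

(ii) $\chi_i(x)=1$ if $m=1$ or $\prod_{j\neq i}\|x_j-x_i\|\geq C_*r$;

(iii) with $t_i=\tau_Q(x_i)\chi_i(x)$, we have $\int\Phi_m(\omega;0)\,\mathrm{d}\Pi^0=\int\Phi_m(\omega;t)\,\mathrm{d}\Pi^1$ for all $m\leq M$ and all arguments.
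\end{lemma}

\begin{proof}
Constants here may depend on $M$ and $\lambda$.

\medskip\noindent\textbf{Step 1: Isolating one subject.} Let $\varphi(y)=\phi(y/\sqrt d)-\phi(2y/\sqrt d)\geq0$. It is supported in $\sqrt d/2\leq\|y\|\leq2\sqrt d$, and $\sum_{k\geq0}\varphi(2^ky)=1$ for $0<\|y\|\leq\sqrt d$. Define
\[
\chi_i(x)=\sum_{(k_j)}\ \prod_{j\neq i}\varphi\{2^{k_j}(x_j-x_i)\},
\]
summing over nonnegative integers $(k_j)_{j\neq i}$ with $\prod_j2^{k_j}\leq1/r$. There are at most $C\log^M(1/r)$ terms, and (ii) holds with $C_*=(2\sqrt d)^M$. Where $\chi_i\neq0$, we have $\|x_j-x_i\|\geq r/2$ for all $j\neq i$. Put
\[
\mathcal{L}_i^p(\xi)=
\begin{cases}
\phi\{4(\xi-x_i)/r\},&p\leq1,\\[2pt]
\prod_{j\neq i}\big\{1-\langle\xi-x_i,\,x_j-x_i\rangle/\|x_j-x_i\|^2\big\},&p>1,
\end{cases}
\]
and $T_i(x;\xi,\xi')=\chi_i(x)\mathcal{L}_i^\alpha(\xi)\mathcal{L}_i^\beta(\xi')$, taken to be zero where $\chi_i=0$. Then
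\begin{equation}\label{eq-isolate}
T_i(x;x_j,x_k)=\chi_i(x)1\{j=k=i\}.
\end{equation}

\noindent\textbf{Step 2: Separating variables.} Expand functions on $Q^{m+2}$ in Fourier series of period $8\sqrt d$. Give an expansion the weight $\sum|\text{coefficient}|\,(1+\|k\|)^\alpha(1+\|k'\|)^\beta$, where $k$ and $k'$ are the frequencies of $\xi$ and $\xi'$. This weight is submultiplicative.

For a fixed smooth $F$ supported in the ball of radius $2\sqrt d$, and $b\geq1$, the Fourier coefficients of $F(b\,\cdot)$ have $(1+\|k\|)^p$-weighted absolute sum at most $Cb^p$. This yields three bounds.
\begin{itemize}
\item For an index $p\in\{\alpha,\beta\}$ with $p\leq1$, the factor $\mathcal{L}_i^p$ has weight at most $Cr^{-p}$.
\item The coordinates of $\xi-x_i$ and $\xi'-x_i$, after a smooth cutoff, have bounded weight.
\item With $y=x_j-x_i$, the product of $\varphi(2^{k_j}y)$ and $q\leq2$ coordinates of $y/\|y\|^2$ has weight at most $C2^{qk_j}$.
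\end{itemize}
When $T_i$ is multiplied out, $q$ is at most the number of indices among $\alpha,\beta$ that exceed one. Since $\prod_j2^{k_j}\leq1/r$, the function $T_i$ has an expansion of weight at most $Cr^{-s_1}\log^M(1/r)$. Passing to sines and cosines makes it real at the cost of a constant.

\medskip\noindent\textbf{Step 3: The effect as a mixed derivative.} Fix $\omega\in\Omega$ and a smooth $\phi_1$ that equals $1$ on $Q^\circ$ and is supported in the interior of $Q$. Given functions $e_1,e_1',\ldots,e_q,e_q'$ and vectors $p,p'\in\mathbb{R}^q$, define
\[
1+u_p=(1+u)\Big(1+\phi_1\sum_lp_le_l\Big),\qquad v_{p'}=v+\phi_1\sum_lp_l'e_l'.
\]
Since $z\in\{0,1\}$, we have $1+zu_p=(1+zu)(1+z\phi_1\sum_lp_le_l)$. Let $\Psi(e_1,e_1',\ldots,e_q,e_q')$ be the coefficient of $\prod_lp_lp_l'$ in $\Phi_m\{(\psi,u_p,v_{p'});0\}$. It is linear in each array $\{e_l(x_j)e_l'(x_k)\}_{j,k}$.

Let $S\subset\{1,\ldots,m\}$ have $q\geq1$ elements, and substitute the arrays $\tau_Q(x_i)T_i(x;x_j,x_k)$, $i\in S$. By \eqref{eq-isolate}, the result is $\Phi_m(\omega;0)$ with its factor $a_i+y_iv(x_i)$ replaced by $y_iz_it_i$ for each $i\in S$. Summing over nonempty $S$ gives $\Phi_m(\omega;t)-\Phi_m(\omega;0)$. Inserting the expansions of Step 2, we obtain a countable sum
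\begin{equation}\label{eq-expand}
\Phi_m(\omega;t)-\Phi_m(\omega;0)=\sum\varsigma\,f_1(x_1)\cdots f_m(x_m)\,\Psi(e_1,e_1',\ldots,e_q,e_q').
\end{equation}
In each term, $1\leq q\leq m$, $\|f_j\|_\infty\leq1$, $\|e_l\|_{(\alpha)}\leq\ell^\alpha$ and $\|e_l'\|_{(\beta)}\leq\ell^\beta$. These functions and the scalars $\varsigma$ do not depend on the arguments, and
\[
\sum|\varsigma|\leq C\sum_{q=1}^m\{\kappa\ell^{-s}r^{-s_1}\log^M(1/r)\}^q\leq Cc_*.
\]
Both $\Psi$ and the left side of \eqref{eq-expand} are invariant under permutations of the subjects. We may therefore replace $f_1(x_1)\cdots f_m(x_m)$ by its average over permutations.

\medskip\noindent\textbf{Step 4: A signed measure.} Consider one symmetrised term, without its scalar $\varsigma$. For $\sigma\in\mathbb{R}^m$, define $\psi_\sigma$ on $Q$ by $1+\psi_\sigma=(1+\psi)\sum_j\sigma_jf_j$. The term is $1/m!$ times the coefficient of $\sigma_1\cdots\sigma_m\prod_lp_lp_l'$ in $\Phi_m\{(\psi_\sigma,u_p,v_{p'});0\}$. For $m'\neq m$, the same coefficient in $\Phi_{m'}$ is zero, because $\Phi_{m'}$ is homogeneous of degree $m'$ in $\sigma$.

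The linear coefficient of a univariate polynomial of degree at most $M$ is a fixed combination of its values at $0,\ldots,M$, with weights summing to zero. Apply this in each coordinate of $(\sigma,p,p')$. Simultaneously for all $m'\leq M$, the coefficient becomes a bounded combination of values $\Phi_{m'}(\omega';0)$ with $|\omega'|\leq C$.

These points may lie outside $\Omega$. However, $b\mapsto\Phi_{m'}(b\omega';0)$ is a polynomial of degree at most $3M$. Its value at $b=1$ is a fixed combination of its values at $3M+1$ fixed points of $[0,\lambda/C]$, and there $b\omega'\in\Omega$.

Now sum over the terms of \eqref{eq-expand} and over $m\leq M$. This gives a countably supported signed measure $\mathsf{K}(\omega,\cdot)$ on $\Omega$, of total variation norm at most $Cc_*\leq1/2$, such that
\begin{equation}\label{eq-K}
\int\Phi_m(\omega';0)\,\mathsf{K}(\omega,\mathrm{d}\omega')=\Phi_m(\omega;t)-\Phi_m(\omega;0),\qquad m\leq M.
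\end{equation}
Its $(\psi,u)$ marginal is zero. Indeed, in each term these two components do not depend on $p_1'$, and the weights for $p_1'$ sum to zero.

\medskip\noindent\textbf{Step 5: Positivity.} Let $\Pi_*$ be the point mass at $\omega=0$. Let $\Pi^1$ be the probability measure proportional to $\sum_{j\geq0}\Pi_*|\mathsf{K}|^j$, a countably supported measure of mass at most $2$. Then $|\Pi^1\mathsf{K}|\leq\Pi^1|\mathsf{K}|\leq\Pi^1$. Hence $\Pi^0=\Pi^1+\Pi^1\mathsf{K}$ is nonnegative. It has the same $(\psi,u)$ marginal as $\Pi^1$, so it is a probability measure and (i) holds. Integrating \eqref{eq-K} against $\Pi^1$ gives (iii).
\end{proof}

\end{document}
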